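# INVARIANT DENSITY ESTIMATION FOR A HYPOELLIPTIC REFLECTED DIFFUSION: THE EULER SCHEME AT CHARACTERISTIC POINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a diffusion with smooth coefficients, obliquely reflected in a smooth bounded domain, whose diffusion vector fields satisfy Hörmander's condition. The boundary may have characteristic points. If brackets of length at most two suffice, the symmetrized Euler scheme with step $h$ approximates smooth observables of the invariant measure with bias $O(h^{1-\varepsilon})$. A high order kernel estimator built on $n$ steps then estimates the invariant density at interior points with quadratic error $O(n^{-2/3+\varepsilon})$. Length two is the exact threshold for the bias bound: with brackets of length three the bias can exceed $ch^{3/4+\varepsilon}$. For arbitrary length the bias is $O(h^{1/2-\varepsilon})$, and no exponent larger than $1/2$ is valid for all lengths.

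## 1. Introduction and main results.

Fix a bounded connected open set $D\subset\mathbb R^d$ with $C^\infty$ boundary, and a smooth vector field $V$ on $\partial D$ pointing strictly inward. Let $b,\sigma_1,\dots,\sigma_m$ be $C_b^\infty$ vector fields on $\mathbb R^d$, let $\sigma$ be the matrix with columns $\sigma_i$, and put $a=\sigma\sigma^*$. We study the $\bar D$-valued solution of
$$dX_t=\sigma(X_t)\,dW_t+b(X_t)\,dt+V(X_t)\,dL_t,\qquad X_0=x, \tag{1.1}$$
where $L$ is continuous, non-decreasing, and grows only when $X_t\in\partial D$. Strong existence and uniqueness require no ellipticity (Lions and Sznitman (1984)). We denote the semi-group by $P_t$. Identifying vector fields with derivations, we write the generator as
$$\mathcal L=\tfrac12\,a:\nabla^2+b\cdot\nabla=\tfrac12\sum_{i=1}^m\sigma_i^2+\sigma_0 .$$
Our only non-degeneracy assumption is that, for some $k\ge1$,

$(H_k)$ *the fields $\sigma_1,\dots,\sigma_m$ and their Lie brackets of length at most $k$ span $\mathbb R^d$ at each point of $\bar D$.*

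Thus $(H_1)$ is ellipticity, and $(H_2)$ involves the $\sigma_i$ and the $[\sigma_i,\sigma_j]$. A boundary point is *characteristic* if $\sigma_1,\dots,\sigma_m$ are all tangent to $\partial D$ there. Such points are often unavoidable. For Brownian motion on the three dimensional Heisenberg group, which satisfies $(H_2)$, every boundary diffeomorphic to a sphere has one, because a sphere carries no line field.

**Proposition 1.2.** *Under $(H_k)$ there is a unique invariant probability measure $\pi$, and $\sup_x|P_t(x,\cdot)-\pi|_{TV}\le Ce^{-\omega t}$ for some $\omega>0$. Moreover $\pi(\partial D)=0$, and $\pi$ has a density $p_{inv}$ which is smooth and positive in $D$.*

We want to compute $\pi$ and $p_{inv}$ with the symmetrized Euler scheme of Bossy, Gobet and Talay (2004). Starting from $X_0^h=x$, set
$$Y_{n+1}=X_n^h+h\,b(X_n^h)+\sigma(X_n^h)(W_{(n+1)h}-W_{nh}).$$
If $Y_{n+1}\in\bar D$, then $X^h_{n+1}=Y_{n+1}$. If $Y_{n+1}=\bar y-sV(\bar y)$, with $\bar y\in\partial D$ and $s>0$, lies within a small fixed distance of $D$, then $X^h_{n+1}=\bar y+sV(\bar y)$. Otherwise $X^h_{n+1}=X^h_n$. The estimators are
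$$\hat\pi_n^h(f)=\frac1n\sum_{i=1}^nf(X_i^h),\qquad \hat p^{\,n,h}(y)=\frac1{nb_n^d}\sum_{i=1}^nK\Big(\frac{y-X_i^h}{b_n}\Big). \tag{1.3}$$

**Theorem 1.4.** *Assume $(H_k)$. Put $\gamma=1$ if $k\le2$ and $\gamma=1/2$ if $k\ge3$. For every $\varepsilon>0$ there exist $C$, $q$ and $h_0>0$ such that, for all $h\le h_0$, $n\ge1$ and $x\in\bar D$:*

1. *if $f\in C^\infty(\bar D)$, then*
$$\mathbb E_x|\hat\pi^h_n(f)-\pi(f)|^2\le C\|f\|_{C^q}^2\Big(\frac1{nh}+h^{2\gamma-\varepsilon}\Big);$$
2. *if $f\in C_c^\infty(D)$, then*
$$|\mathbb E_xf(X_n^h)-\mathbb E_xf(X_{nh})|\le C\|f\|_{C^q}\,h^{\gamma-\varepsilon}.$$

**Corollary 1.5.** *Assume $(H_k)$ and let $\varepsilon>0$. There exist $\beta>0$ and an integer $\ell$ with the following property. Let $K\in C_c^\infty(\mathbb R^d)$ be a signed kernel with integral one and vanishing moments of orders $1,\dots,\ell-1$, and let $b_n=h^\beta$. Then, uniformly for $y$ in a compact subset of $D$ and $h$ small,*
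$$\mathbb E_x|\hat p^{\,n,h}(y)-p_{inv}(y)|^2\le Ch^{-\varepsilon}\Big(\frac1{nh}+h^{2\gamma}\Big).$$
*Under $(H_2)$, the choice $h=n^{-1/3}$ gives $O(n^{-2/3+\varepsilon})$.*

The main case is $k=2$. The loss of order for $k\ge3$ really occurs.

**Theorem 1.6.** *Let $k\ge3$ be odd and $\varepsilon>0$. There exist a smooth bounded convex domain in $\mathbb R^3$, a normally reflected diffusion satisfying $(H_k)$, a function $f\in C^\infty(\bar D)$ and $c>0$ such that, for all small $h$ and all $x$,*
$$\liminf_{n\to\infty}\mathbb E_x\hat\pi_n^h(f)-\pi(f)\ \ge\ c\,h^{\frac k{2k-2}+\varepsilon}.$$
*The characteristic points form a circle, near which $f$ vanishes.*

Without a boundary, the Euler scheme has weak order one under Hörmander's condition whatever the length of the brackets. See Bally and Talay (1996), and Mattingly, Stuart and Tretyakov (2010) for ergodic averages on the torus. Theorem 1.6 shows that this fails under reflection.

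For reflected diffusions, Bossy, Gobet and Talay (2004) obtained order one in finite time. Cattiaux, León and Prieur (2017) studied the estimators (1.3), with a bias exponent smaller than one, and left the degenerate case aside. Leimkuhler, Sharma and Tretyakov (2023) reached order one for ergodic averages, for a version of the scheme with bounded increments. These three works assume ellipticity. Gobet and Menozzi (2004) treat killed hypoelliptic diffusions, when the boundary is non-characteristic.

All these proofs use smoothness up to the boundary for the Kolmogorov equation. For degenerate operators, such smoothness is available at non-characteristic boundaries (Kohn and Nirenberg (1965), Cattiaux (1992), and recently Street (2026)). It can fail at characteristic points, as Jerison (1981) showed for the Dirichlet problem; see Abedin and Tralli (2025) for the present state of that question. We know of no earlier weak order above $1/2$ for reflected diffusions that allows general characteristic points.

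We do not determine the singularity of the solution $u$, nor how often the scheme comes near it. We bound the product of the two. Up to a correction, $|Vu|^p$ is a bounded submartingale, and it gains a fixed proportion of its size at each passage near the characteristic set. The main work is to transfer this property to the scheme.

The threshold has a simple heuristic explanation. An Euler step creates a spurious normal noise of size $h$, hence of size $r\sqrt h$ over a time $r^2$. Near a characteristic point, the true normal displacement over that time may be as small as $r^k$. The two are comparable when both equal $h^{k/(2k-2)}$, which is larger than $h$ exactly when $k>2$.

Section 2 describes the two processes near the boundary and proves Proposition 1.2. Section 3 contains the analytic estimates. Theorem 1.4 and its corollary are proved in Section 4, and Theorem 1.6 in Section 5.

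## 2. The diffusion and its scheme near the boundary.

We write $A\prec B$, or $A=O_\prec(B)$, if $\mathbb P(|A|>h^{-\delta}B)=O(h^M)$ for all $\delta,M>0$, uniformly in the other parameters. An event is *overwhelming* if its complement has probability $O(h^M)$ for all $M$. We omit the contributions of such complements. In particular the third rule of the scheme plays no role.

All constants in Sections 2–4 remain valid when $\sigma$ is replaced by $\sigma^\nu=(\sigma,\nu\,\mathrm{Id})$, $0\le\nu\le1$. In the compactness arguments, $\nu$ is included among the parameters.

### 2.1. Pathwise estimates.

Points near $\partial D$ can be written uniquely as $x=\bar x+zV(\bar x)$ with $\bar x\in\partial D$. Extend $z$ to a smooth function, positive in $D$ and negative outside $\bar D$, and extend $V$ so that $V=\partial_z$ near $\partial D$. The symmetrization is then $z\mapsto|z|$.

Put $\Pi(x)=x-\chi(z)zV(x)$, where the cutoff $\chi$ has small support and equals one near $0$. Then $\Pi(x)=\bar x$ near $\partial D$, so reflection does not affect $\Pi$. The map $(\Pi,z)$ is bi-Lipschitz. For smooth $\phi$ we write $\sigma\phi=(\sigma_i\phi)_{1\le i\le m}$, and we define
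$$\rho=|\sigma z|,\qquad \kappa=\rho+\sqrt z,\qquad S_r=\{x\in\bar D:\kappa(x)\le r\}.$$
The characteristic set is $\{\kappa=0\}$.

**Lemma 2.1.** *Let all processes be driven by the same Brownian motion.*

1. *$\mathbb E\sup_{t\le1}|X_t^x-X_t^{x'}|^p\le C_p|x-x'|^p$ for all $p\ge2$, and $\max_{nh\le1}|X_n^h-X_{nh}|\prec\sqrt h$.*
2. *Let $x\in S_R$ and $h\le t\le R^2\wedge1$. At times $s\le t$, both processes equal $x+\sigma(x)W_s+O_\prec(R\sqrt t)$. Along them $\rho$ varies by $O_\prec(\sqrt t)$ and $z$ by $O_\prec(R\sqrt t)$. Moreover $z(X_n^h)-z(X_s)\prec R\sqrt h$ when $|s-nh|\le h$.*
3. *Let $t=nh\le1$, $y=X_n^h$ and $\delta>0$. Then*
$$|y-X_t|\prec\sqrt{ht}+\sqrt h\,\kappa(y)\,\mathbf 1\{z(y)\le h^{-\delta}\sqrt t\,\kappa(y)\}. \tag{2.2}$$

*Proof.* Write $z(X_t)=\zeta_t+L_t$. By Skorokhod's lemma, $L_t=\max_{s\le t}\zeta_s^-$. Similarly write $z(X_n^h)=\zeta_n^h+L_n^h$, where $L^h$ has increments $2z(Y_n)^-$. After a reflected step, $z$ is at most the modulus of the last increment of $\zeta^h$. Hence
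$$0\le L_n^h-\max_{j\le n}(\zeta_j^h)^-\le\max_{j\le n}|\zeta_j^h-\zeta_{j-1}^h|. \tag{2.3}$$
For $\phi=\Pi$ or $z$, the increment $\phi(Y_{n+1})-\phi(X_n^h)$ is the sum of $\sigma\phi\cdot\Delta W+h\mathcal L\phi$, a centered term of order $h$, and a term of order $h^2$, in every $L^p$. The Burkholder and Gronwall inequalities give (1).

In the situation of (2), both processes move by $O_\prec(\sqrt t)$, so $\rho\prec R$ along them. Thus $\zeta$ and $\zeta^h$ oscillate by $O_\prec(R\sqrt t)$ in total and by $O_\prec(R\sqrt h)$ over one step. This bounds $L$ and $L^h$ and gives the first assertions. Inserting (1) into the equations shows that, at grid times, the two values of $\Pi$ differ by $O_\prec(\sqrt{ht})$, and so do $\zeta$ and $\zeta^h$. With (2.3), this proves (2).

For (3), take $R=\kappa(x)\vee\sqrt t$. We have just bounded the error by $O_\prec(\sqrt{ht})$, plus $O_\prec(R\sqrt h)$ if either process has been reflected. Fix an arbitrarily small $\delta'>0$. If $R\le h^{-\delta'}\sqrt t$, the second term is at most $h^{-\delta'}$ times the first. Otherwise $\kappa(y)$ is comparable to $R$, and a reflection forces $z(y)\prec R\sqrt t$. ∎

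### 2.2. Occupation times and mixing.

**Lemma 2.4.** *Let $t\le1$ and $\alpha>0$.*

1. *Under $(H_k)$, $\ \mathbb E_x\int_0^1\mathbf 1\{z\le\alpha\}(X_s)\,ds\le C\alpha^{3^{-k}}$.*
2. *Under $(H_2)$, for some $c_0>0$, $\ \mathbb E_x\int_0^t\mathbf 1\{\rho\le\alpha,\ z\le c_0\}(X_s)\,ds\le C\alpha\sqrt t$.*
3. *If $x\in S_R$ and $t\le R^2$, $\ \mathbb E_x\int_0^t(\rho^2\mathbf 1\{z\le\alpha\})(X_s)\,ds\le C\alpha R\sqrt t$.*

*Proof.* Let $\phi$ be smooth, and apply Itô's formula to $\psi(\phi)$, where $\psi''=\mathbf 1_{[-\alpha,\alpha]}$ and $|\psi'|\le\alpha$. This gives
$$\mathbb E\int_0^t\mathbf 1\{|\phi|\le\alpha\}\,|\sigma\phi|^2\,ds\le C\alpha\,\mathbb E\big(|\phi(X_t)-\phi(x)|+t+L_t\big)\le C\alpha\sqrt t .$$
For $\phi=z$ in the situation of (3), the middle expectation is $O(R\sqrt t)$, which proves (3). Under $(H_2)$ we have $\sum_{i,j}(\sigma_j\sigma_iz)^2\ge c$ where $z$ and $\rho$ are small. Taking $\phi=\sigma_iz$ proves (2).

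For (1), let $\phi_I=\sigma_{i_1}\cdots\sigma_{i_j}z$ for a word $I$ of length $j$, and $\alpha_j=\alpha^{3^{-j}}$. Near $\partial D$ we have $\max_{1\le|I|\le k}|\phi_I|\ge c$. So if $\alpha$ is small and $z\le\alpha$, some word of length $j<k$ satisfies $|\phi_I|\le\alpha_j$ and $|\sigma\phi_I|>\alpha_{j+1}$. The expected time spent in that set is at most $C\alpha_j/\alpha_{j+1}^2=C\alpha_{j+1}$. ∎

We shall use the following classical fact (Hörmander (1967), Bony (1969)).

(P) *If the diffusion fields are bracket generating in a bounded connected open set $O$, the diffusion killed on leaving $O$ has a smooth positive density on $(0,\infty)\times O\times O$.*

On compact subsets, the resulting upper and lower bounds hold uniformly along the tail of any sequence of systems converging in $C^\infty$ to such a system. Indeed, Hörmander's estimates make the densities equicontinuous, and by convergence of the paths any limit dominates the killed density of the limiting system.

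*Proof of Proposition 1.2.* By Lemma 2.4(1), for small $\alpha$ the process reaches $\{z\ge\alpha\}$ before time $1/2$ with probability at least $1/2$. By (P) and the strong Markov property, $P_1(x,\cdot)$ dominates a positive multiple of Lebesgue measure on each compact subset of $D$, uniformly in $x$. Doeblin's theorem gives $\pi$ and the exponential convergence. Lemma 2.4(1) gives $\pi(\partial D)=0$. Since $\mathcal L^*\pi=0$ in $D$, there is a smooth density, and the lower bound shows that it is positive. ∎

### 2.3. Blow-up under $(H_2)$.

For $x\in S_r$ and $(\xi,\theta)\in\mathbb R^m\times\mathbb R^d$, put
$$\Phi(\xi,\theta)=x+r\sigma(x)\xi+r^2\theta,\qquad B_r(x)=\bar D\cap\Phi(\{|\xi|\le1,\ |\theta|\le1\}).$$
As $\sigma$ is Lipschitz, there is a power of two $\Lambda$ such that
$$x'\in B_r(x)\ \Longrightarrow\ B_r(x')\subset B_{\Lambda r}(x)\subset B_{\Lambda^2r}(x'). \tag{2.5}$$
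We lift the problem by $\Phi$, in an elementary variant of the method of Rothschild and Stein (1976). For $1\le i\le m$ define
$$\tilde\sigma_i=\partial_{\xi_i}+r^{-1}(\sigma_i\circ\Phi-\sigma_i(x))\cdot\nabla_\theta,\qquad N_i=r\partial_{\xi_i}-\sigma_i(x)\cdot\nabla_\theta,$$
and set
$$\tilde\sigma_0=(\sigma_0\circ\Phi)\cdot\nabla_\theta,\qquad \tilde V=(V\circ\Phi)\cdot\nabla_\theta,\qquad\tilde z=r^{-2}z\circ\Phi .$$
The map $\Phi$ sends these four kinds of fields to $r\sigma_i$, $0$, $r^2\sigma_0$ and $r^2V$. Hence the diffusion with generator $\tilde{\mathcal L}=\frac12\sum(\tilde\sigma_i^2+N_i^2)+\tilde\sigma_0$, reflected along $\tilde V$ in $\{\tilde z\ge0\}$, is mapped to $(X_{r^2t})$.

The lifted data are bounded in $C^\infty_{loc}$, uniformly for bounded $r$ and $x\in S_r$. For $\tilde z$ this uses $z(x)\le r^2$ and $\rho(x)\le r$. On the boundary $\tilde V\tilde z=1$. Finally
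$$r\tilde\sigma_i-N_i=(\sigma_i\circ\Phi)\cdot\nabla_\theta,\qquad[\tilde\sigma_i,\tilde\sigma_j]=([\sigma_i,\sigma_j]\circ\Phi)\cdot\nabla_\theta,$$
so the lifted fields satisfy $(H_2)$ uniformly.

**Lemma 2.6.** *Assume $(H_2)$. There exist $r_1,c,C>0$ such that, for $r\le r_1$ and $x\in S_r$:*

1. *Starting from $x$, the probability of hitting $\partial D$ by time $r^2$ is at least $c$, and so is the probability of leaving $S_r$ by that time.*
2. *For $x'\in B_r(x)$ there is a stopping time $T\le r^2$, not exceeding the hitting time of $\partial D$, such that every $\phi\ge0$ vanishing on $\partial D$ satisfies*
$$\mathbb E_{x'}\phi(X_T)\le\tfrac18\sup_{B_{2r}(x)}\phi+C\,P_{r^2}\phi(x).$$

*Proof.* Any sequence of lifted data with $r\to0$ has a subsequence converging in $C^\infty_{loc}$. The limit of $\tilde z$ is a polynomial in $\xi$ plus a non-zero linear form in $\theta$, so the limiting domain is connected.

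The proof of Lemma 2.4(1) applies to the lifted process stopped on leaving the unit ball. Starting from $0$, it therefore reaches a fixed compact subset of $\{\tilde z>0\}$ before time $1/2$ with probability bounded below. By (P), for fixed $M,\alpha>0$ and small $r$, its law at time $1$ dominates $c_{M,\alpha}$ times Lebesgue measure on $\{|\xi|,|\theta|\le M,\ \tilde z\ge\alpha\}$. With $\alpha=2$ and $M$ large, this gives the second claim of (1). The first follows from (P) for the unreflected process, which charges a ball in $\{\tilde z<0\}$.

For (2), start from a preimage of $x'$ with $|\xi|,|\theta|\le1$. Stop on hitting $\{\tilde z=0\}$, on leaving $\{|\xi|,|\theta|<2\}$, or at a small fixed time $s$, whichever comes first. Choose $s$ so that the second case has probability at most $1/16$. In the third case the position has a bounded density, by (P). For small $\alpha$, its mass on $\{\tilde z<\alpha\}$ is then at most $1/16$. On $\{\tilde z\ge\alpha\}$ it is dominated by a multiple of the law at time $1$ started from $0$. ∎

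## 3. Estimates for the Kolmogorov equation.

In this section $a$ is positive definite on $\bar D$, but no constant depends on its smallest eigenvalue. We consider $u\in C_b^{q+2}(\mathbb R\times\bar D)$ with $Vu=0$ on $\partial D$. We put $F=(\partial_t+\mathcal L)u$ and normalize $u$ by
$$[u]_q:=\sum_{i\le q}\|\partial_t^iu\|_\infty+\|F\|_{C^q}\le1 .$$
The integer $q$ is taken as large as each statement requires.

Choose smooth fields $Z_1,\dots,Z_l$ which, near $\partial D$, annihilate $z$ and commute with $V$, and which together with $V$ span $\mathbb R^d$ on $\bar D$. Put
$$v=Vu,\qquad G=(Z_1u,\dots,Z_lu),\qquad g=(v,G).$$
On $\partial D$ we have $v=0$ and $VG=0$, hence $V|g|^2=0$.

### 3.1. The gradient.

**Lemma 3.1.** *Under $(H_k)$ we have $|\nabla u|\le C$, and*
$$|(\partial_t+\mathcal L)g|\le C(1+|\sigma g|),\qquad(\partial_t+\mathcal L)|g|^2\ge\tfrac12|\sigma g|^2-C. \tag{3.2}$$
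*For every stopping time $T\le1$,*
$$\mathbb E_x\int_0^T|(\partial_t+\mathcal L)g|(t+s,X_s)\,ds\le C(\mathbb E_xT)^{1/2}. \tag{3.3}$$

*Proof.* We use Bernstein's method. For any field $Z$,
$$[\mathcal L,Z]=\sum_i\big(\sigma_i[\sigma_i,Z]-\tfrac12[\sigma_i,[\sigma_i,Z]]\big)+[\sigma_0,Z].$$
Hence $|(\partial_t+\mathcal L)g|\le C(1+|g|+|\sigma g|)$, and
$$(\partial_t+\mathcal L)|g|^2\ge\tfrac12|\sigma g|^2-C_1(1+|g|^2).$$
So $e^{C_1s}(1+|g|^2)(t+s,X_s)$ is a submartingale. Stop it at the entrance time $T_\alpha$ into $\{z\ge\alpha\}$. By Lemma 2.4(1), $\sup_x\mathbb P_x(T_\alpha>1)\to0$ as $\alpha\to0$. We can thus fix $\alpha$ with $\sup_x\mathbb E_xe^{C_1T_\alpha}\le C$. On $\{z\ge\alpha\}$, Hörmander's interior estimates bound $g$. Therefore $g$ is bounded everywhere, and (3.2) follows.

Itô's formula for $|g|^2$ now bounds $\mathbb E\int_0^1|\sigma g|^2ds$. The Cauchy–Schwarz inequality gives (3.3). ∎

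The lemma also applies to time derivatives of $u$. In particular $g$ is Lipschitz in time, and $\mathcal Lu=F-\partial_tu$ is Lipschitz in space. We often omit the time variable, and we assume $(H_2)$ for the rest of this section.

### 3.2. Higher derivatives.

**Lemma 3.4.** *Let $R=\kappa(x)>0$, let $\Phi$ be the blow-up at $(x,R)$, and let $\mathcal O$ be the part of $\{\tilde z\ge0\}$ within a small fixed distance of the origin. For every $j$ and $\delta>0$, for $i=0,1$, and for each component $g'$ of $g$,*
$$\|(\partial_t^iu)\circ\Phi-\partial_t^iu(x)\|_{C^j(\mathcal O)}\le CR,\qquad\|\nabla(g'\circ\Phi)\|_{C^j(\mathcal O)}\le CR^{-\delta}\big(R+\operatorname{osc}_{B_R(x)}g'\big).$$

*Proof.* Since $(\nabla u)\circ\Phi=R^{-2}\nabla_\theta(u\circ\Phi)$, the first estimate bounds $g\circ\Phi$ by $C/R$ in any prescribed $C^{j'}$. Interpolation with the oscillation, for large $j'$, gives the second. It remains to prove the first.

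The functions $U_i=R^{-1}((\partial_t^iu)\circ\Phi-\partial_t^iu(x))$ are bounded near the origin by Lemma 3.1. They satisfy $\tilde VU_i=0$ on the boundary, and
$$\tilde{\mathcal L}U_i=f_i-R^2U_{i+1},$$
with $f_i$ bounded in $C^{q-i}$. If $\tilde z(0)$ exceeds a small constant, we iterate Hörmander's interior estimate.

Otherwise $\rho(x)\ge R/2$, and the lifted boundary is uniformly non-characteristic near the origin. We use the tangential energy method of Kohn and Nirenberg (1965), giving the details because of the oblique condition.

Rotate the family of diffusion fields so that all but one annihilate $\tilde z$. Take coordinates $(y,s)$ with $s=\tilde z$ and $y$ constant along the remaining field. After division by a positive function, the operator and the boundary condition become
$$P=\partial_s^2+\sum_{i\ge1}E_i^2+E_0+c\,\partial_s,\qquad(\partial_s+E')U=0\ \text{ on }\{s=0\}.$$
Here $c$ is smooth, and $E_0$, $E_i$, $E'$ are real fields in the $y$ variables, depending on $(y,s)$. Extend these data to the half-space $\{s\ge0\}$, preserving $(H_2)$. Let $\|\cdot\|$ be the $L^2$ norm there and $J=(1-\Delta_y)^{1/2}$. We claim that, with no boundary condition,
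$$\|J^{1/4}U\|\le C\,\mathcal N(U),\qquad \mathcal N(U):=\|\partial_sU\|+\sum_{i\ge1}\|E_iU\|+\|U\|. \tag{3.5}$$

This follows from the flow argument of Hörmander (1967, Section 4). Follow four flows $A,B,-A,-B$ for time $\tau$ each, where $A$ is $\partial_s$ or some $E_i$, and $B=\pm E_j$. This path stays in the half-space and returns to its initial level. It produces the displacement $\tau^2[A,B]+O(\tau^3)$ and changes $U$ by at most $C\tau\mathcal N(U)$ in $L^2$. Parametrize these loops by $\pm\tau^2$ and compose them with flows of the $E_i$. By $(H_2)$ we obtain local $C^1$ coordinates on each level. The mean of $\|U(\cdot+e)-U\|^2$ over tangential $|e|\le c\tau^2$ is thus at most $C\tau^2\mathcal N(U)^2$, which implies (3.5).

Now let $U$ satisfy the boundary condition. Let $\chi,\chi'$ be cutoffs, independent of $s$ near $s=0$, with $\chi'=1$ near the support of $\chi$. Put $A=J^\mu\chi$ and integrate $(PAU,AU)$ by parts.

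The commutator $[P,A]$ has the form $\partial_sA'+\sum E_iA_i+A_0$, with tangential operators of order $\mu$ and $A'=0$ near $s=0$. It contributes at most $C\|J^\mu\chi'U\|\,\mathcal N(AU)$. On the boundary $\partial_sAU=-E'AU+[E',A]U$, and $E'$ is antisymmetric up to a bounded term. The boundary integral is therefore at most
$$C\|J^\mu\chi'U\|^2_{L^2(s=0)}\le C\|\partial_sJ^{\mu-1/8}\chi'U\|\;\|J^{\mu+1/8}\chi'U\| .$$
Using (3.5), we conclude that
$$\mathcal N(J^\mu\chi U)\le C\big(\|J^\mu\chi PU\|+\mathcal N(J^{\mu-1/8}\chi'U)\big).$$

For $\mu=-3$, the equation bounds $\mathcal N(J^\mu\chi U_i)$ directly. Also $\|J^\mu\chi U_{i+1}\|\le C\mathcal N(J^{\mu-1/8}\chi U_{i+1})$. Induction on $\mu$ bounds any prescribed number of tangential derivatives of the first $U_i$. The equation then bounds the normal derivatives, and Sobolev's embedding concludes. ∎

### 3.3. The tangential derivatives.

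**Lemma 3.6.** *For every $\delta>0$, $r\le1$ and $x\in S_r$, we have $\operatorname{osc}_{B_r(x)}G\le Cr^{1-\delta}$.*

*Proof.* Let $\Omega(r)$ be the supremum of these oscillations over $x\in S_r$ and all times. Take $r<R\le r_1$, $x\in S_r$ and $x'=x+r\sigma(x)\xi+r^2\theta\in B_r(x)$. Run $X$ and $X'$ from these points with the same noise. Let $T$ be the minimum of $1$ and the first time at which $\kappa(X)=R$. By Lemma 2.6(1), $T/R^2$ has exponential tails. Since $VG=0$ on $\partial D$, (3.3) gives
$$G(x')-G(x)=\mathbb E[G(X'_T)-G(X_T)]+O(R).$$

The following estimates hold in every $L^p$. By Lemma 2.1(1) and Burkholder's inequality, $\Pi(X')-\Pi(X)$ varies by $O(rR)$ on $[0,T]$. Its initial value is $r\,\sigma\Pi(x)\xi+O(r^2)$, and $X_T-x=O(R)$. Since $z(x')-z(x)=O(r^2)$, Skorokhod's formula gives $z(X'_T)-z(X_T)=O(rR)$. Finally $r\rho(X_T)\le rR$. As $(\Pi,z)$ is bi-Lipschitz,
$$X_T'=X_T+r\sigma(X_T)\xi+O(rR).$$
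In the blow-up at $(X_T,R)$, the point $X_T'$ thus has a preimage at distance $O(r/R)$ from the origin. Lemma 3.4 yields, for all $p$ and $\delta'>0$,
$$\Omega(r)\le CR^{-\delta'}\frac rR\,(R+\Omega(R))+CR+C(r/R)^p .$$

Suppose that $\Omega(r)=O(r^\alpha)$ for some $\alpha\in[0,1)$. The choice $R=r^{1/(2-\alpha)}$ gives the same bound with any exponent below $1/(2-\alpha)$. We may start from $\alpha=0$, and the iterates $0,\frac12,\frac23,\dots$ of this map tend to one. ∎

### 3.4. The normal derivative.

No such decay is claimed for $v$. The next lemma replaces it. Fix $p\in(1,2]$ and put
$$\Psi=|v|^p+|g|^2,\qquad w_r(t,x)=r+\sup_{B_r(x)}|v(t,\cdot)|^p,\qquad\mathcal P_s\phi(t,x)=\mathbb E_x\phi(t+s,X_s).$$

**Lemma 3.7.** *For $r\le r_1$, everywhere on $\mathbb R\times\bar D$,*
$$w_r\mathbf 1_{S_r}\le\big(\tfrac18w_{2r}+Cr\big)\mathbf 1_{S_r}+C\big(\mathcal P_{r^2}\Psi-\Psi+Cr^2\big).$$

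*Proof.* Apply the Itô–Tanaka formula to the convex $C^1$ function $|\cdot|^p$ of $v(t+s,X_s)$. There is no $dL$ term, because $v=0$ on $\partial D$ and $p>1$. Let $Q_s\ge0$ be the second order term. By (3.2) and (3.3),
$$\mathcal P_s\Psi-\Psi+Cs\ \ge\ \mathbb EQ_s\ \ge\ \max\big(0,\ \mathcal P_s|v|^p-|v|^p-C\sqrt s\big).$$
This proves the lemma outside $S_r$.

Let $x\in S_r$, $s=r^2$, and let $\tau$ be the hitting time of $\partial D$. By (3.3), $v(t,x)=\mathbb E_x[v(t+s,X_s);\tau>s]+O(r)$. Hölder's inequality and Lemma 2.6(1) give
$$|v|^p\le(1-c)^{p-1}\mathcal P_s|v|^p+Cr .$$
Hence $\mathcal P_s|v|^p\le C(\mathcal P_s\Psi-\Psi+Cs)+Cr$ at $x$.

For $x'\in B_r(x)$, take the stopping time of Lemma 2.6(2). By (3.3), Jensen's inequality and the Lipschitz property in time,
$$|v(x')|^p\le\mathbb E_{x'}|v(X_T)|^p+Cr\le\tfrac18w_{2r}(x)+C\mathcal P_s|v|^p(x)+Cr .$$
The two inequalities give the result. ∎

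## 4. Error estimation.

**Proposition 4.1.** *Assume $(H_k)$ and let $\varepsilon>0$. For $q$ large, $a$ and $u$ as in Section 3, $h$ small and $Nh\le1$,*
$$\Big|\mathbb E_xu(Nh,X_N^h)-u(0,x)-h\sum_{n<N}\mathbb E_xF(nh,X_n^h)\Big|\le Ch^{\gamma-\varepsilon}.$$

With $\gamma=1/2$, this follows at once from Itô's formula, Lemma 2.1(1) and the gradient bound of Lemma 3.1. The next two subsections prove it with $\gamma=1$ under $(H_2)$.

### 4.1. A weighted occupation bound for the scheme.

Fix a small $\eta>0$, and take $\delta=\eta/20$ and $p=1+\eta$. We call the numbers $2^j\sqrt h$, $j\ge0$, *scales*. Let $r_0$ be a scale comparable to $h^{1/2-\eta}$. Put $\Sigma_R=S_R\setminus S_{R/2}$ and
$$\langle\phi\rangle=h\sum_{n<N}\mathbb E_x\phi(nh,X_n^h),\qquad A_r=r^{-2}\langle w_r\mathbf 1_{S_r}\rangle,\qquad A=\sup_{r\ge r_0}A_r .$$
The supremum is over scales, and it is finite for each $h$.

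**Lemma 4.2.** *Let $R\ge r_0$ be a scale. Then $\langle\mathbf 1_{S_R}\rangle\le CR$. Let moreover $\lambda\ge h^{-\delta}\sqrt h/R$, and let $E$ be either $\Sigma_R\cap\{z\le\lambda R^2\}$, or $S_{\lambda R}$ with $\lambda\le1$. Then*
$$R^{-2}\langle w_R\mathbf 1_E\rangle\le C\lambda h^{-\delta}(1+A).$$

*Proof.* The first bound follows from Lemmas 2.1(1) and 2.4(2). For the second we may assume that $R$ is bounded and $\lambda$ is small.

Open a window of duration $t=h\lfloor h^{2\delta-1}R^2\rfloor$ at the first visit to $E$. Open the next one at the first visit after that window has closed, and so on. In each window, compare the scheme with the diffusion restarted at the opening point $x'$.

By Lemma 2.1, a step in $E$ forces the following throughout that step. For the first choice of $E$, $z(X_s)\le2\lambda R^2$ and $\rho(X_s)\ge R/8$. For the second, $\rho(X_s)\le2\lambda R$ and $z(X_s)\le c_0$. By Lemma 2.4, the conditional expected time in $E$ during the window is at most $C\lambda R\sqrt t\le C\lambda h^{-\delta}t$.

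By Lemma 2.1(2), with overwhelming probability the scheme stays in $B_R(x')\cap S_{2R}$ during the window. By (2.5) and the Lipschitz property in time, at every step of the window
$$w_R(X_n^h)\le Cw_{\Lambda R}(x')\le C'w_{\Lambda^2R}(X_n^h).$$
Summing over the windows gives the bound $C\lambda h^{-\delta}(A_{\Lambda^2R}+1)$. The term $1$ accounts for the part of the last window beyond step $N$. ∎

**Proposition 4.3.** *For $h$ small, $A\le C$.*

*Proof.* For $r>r_1$ we have $A_r\le C$. Let $r_0\le r\le r_1$ and $j=r^2/h$. Evaluate Lemma 3.7 at $(nh,X_n^h)$, multiply by $h/r^2$, take expectations and sum over $n<N-j$. The omitted terms contribute $O(1)$ to $A_r$. If $\mathcal P_{r^2}$ were replaced by $j$ steps of the scheme, the terms in $\Psi$ would telescope to $O(1)$. Using $\langle\mathbf 1_{S_r}\rangle\le Cr$, we get
$$A_r\le\tfrac12A_{2r}+C(1+\mathcal E_r),\qquad\mathcal E_r=\frac h{r^2}\sum_{j\le n<N}\mathbb E\,|\Psi(nh,X_n^h)-\Psi(nh,\hat X_n)|. \tag{4.4}$$
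Here $\hat X_n$ is the value at time $nh$ of the diffusion restarted from $X^h_{n-j}$.

Write $y=X_n^h$ and $\Delta=|y-\hat X_n|$. By (2.2), with overwhelming probability,
$$\Delta\le h^{-\delta}\sqrt h\,\big(r+\kappa(y)\mathbf 1\{z(y)\le h^{-\delta}r\kappa(y)\}\big).$$
Let $r'$ be a scale comparable to $h^{-\delta}(r\sqrt h)^{1/2}$. Then $\Delta=o\big((r'\vee\kappa(y))^2\big)$.

If $y\in S_{r'}$, Lemma 3.6 bounds the increment of $\Psi$ by $Ch^{-\delta}w_{r'}(y)$. These terms contribute at most $Ch^{-3\delta}(\sqrt h/r)A_{r'}$ to $\mathcal E_r$.

If $y\in\Sigma_R$ with $R>r'$, Lemmas 3.4 and 3.6 bound the increment by $Ch^{-\delta}w_R(y)\Delta/R^2$. The first term in the bound for $\Delta$ contributes at most $Ch^{-2\delta}(\sqrt h/r)A_R$. The second exceeds the first only if $R>r$. In that case Lemma 4.2, with $\lambda=h^{-\delta}r/R$, bounds its contribution by $Ch^{-4\delta}(\sqrt h/r)(1+A)$.

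It remains to control the scales $r'\le R<r_0$. Lemma 4.2 at scale $r_0$, with $E=S_R$, gives
$$A_R\le Ch^{-\delta}\frac{r_0}R(1+A)\le C\frac{r_0}{(r\sqrt h)^{1/2}}(1+A).$$
There are $O(\log(1/h))$ relevant scales, and $\sqrt h/r\le Ch^\eta$. Therefore $\mathcal E_r\le Ch^{\eta/2-5\delta}(1+A)$. Now (4.4) yields $A\le\frac12A+C+Ch^{\eta/4}A$, and the result follows. ∎

### 4.2. The one step error.

Freeze the time variable and put $e(x)=\mathbb E_xu(X_1^h)-u(x)-h\mathcal Lu(x)$.

**Lemma 4.5.** *On $S_{r_0}$ we have $|e|\le Ch^{2-5\eta}\,w_{r_0}/r_0^2$. On $\Sigma_R$, for a scale $R>r_0$,*
$$|e|\le Ch^{-2\eta}\,\frac{w_R}{R^2}\Big(h^2+h^{3/2}R\,\mathbf 1\{z\le h^{-\delta}R\sqrt h\}\Big).$$

*Proof.* Put $M_R=h^{-\delta}(R+\sup_{B_R(x)}|v|)$. Distinguishing whether the supremum exceeds $R$, we see that $M_R\le Ch^{-\eta}w_R$.

Let $x\in S_{r_0}$. Since $\mathcal Lu$ is Lipschitz,
$$e(x)=\mathbb E[u(X_1^h)-u(X_h)]+O(h^{3/2}).$$
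Choose a linear function $\phi$ of $\Pi$ with $Z_j\phi(x)=Z_ju(x)$ for all $j$. It is smooth and unaffected by reflection, so $\mathbb E[\phi(X_1^h)-\phi(X_h)]=O(h^2)$. By Lemma 3.6, $|\nabla(u-\phi)|\le CM_{r_0}$ on $B_{r_0}(x)$. By Lemma 2.1, $X_1^h$ and $X_h$ lie in $B_{r_0/2}(x)$ with overwhelming probability, at distance $O_\prec(r_0\sqrt h)$ from each other. Hence $|e(x)|\le Ch^{-\delta}r_0\sqrt h\,M_{r_0}$, which gives the first bound.

For the second bound we may work with $R=\kappa(x)>r_0$, in the blow-up at $(x,R)$. By Lemmas 3.4 and 3.6, the lifted derivatives of positive order of $\nabla u$ and of $\mathcal Lu$ are $O(M_R)$. The points $Y_1$ and $X_1^h$ have preimages of size $O_\prec(\sqrt h/R)=O_\prec(h^\eta)$. We may thus replace $u$ by its Taylor polynomial $\hat u$ at $x$, of a high degree depending on $\eta$. At such points of $\bar D$, the errors on $u$ and $\nabla u$ are $O(h^3)$.

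Let $\mathcal L_x$ be the generator with coefficients frozen at $x$, and $\sigma_i'=\sigma_i-\sigma_i(x)$. Then
$$(\mathcal L-\mathcal L_x)u=\sum_i\Big(\nabla^2u(\sigma_i(x),\sigma_i')+\tfrac12\nabla^2u(\sigma_i',\sigma_i')\Big)+(b-b(x))\cdot\nabla u .$$
In the lifted $C^j$ norms, $\sigma_i'$ and $b-b(x)$ are $O(R)$, while $\nabla^2u(\sigma_i(x),\cdot)=O(M_R/R)$ and $\nabla^2u=O(M_R/R^2)$. So the lifted derivatives of positive order of $\mathcal L_xu$ are $O(M_R)$. As $R^2\mathcal L_x$ lifts to $\frac12\Delta_\xi+b(x)\cdot\nabla_\theta$, we obtain $\mathcal L_x^ju(x)=O(M_RR^{2-2j})$ for $j\ge2$. Consequently
$$\mathbb E\hat u(Y_1)=\sum_j\frac{h^j}{j!}\mathcal L_x^j\hat u(x)=u(x)+h\mathcal Lu(x)+O(h^2M_R/R^2).$$
The terms with $2j$ larger than the degree of $\hat u$ are $O((h/R^2)^j)$ and are negligible.

Finally we use the cancellation on which the symmetrized scheme is based. Suppose $Y_1=\bar y-sV(\bar y)$ with $s>0$. Then $s\prec R\sqrt h$, and this event is negligible unless $z(x)\le h^{-\delta}R\sqrt h$. We have $V\hat u(\bar y)=O(h^3)$ and $\nabla^3\hat u=O(M_R/R^4)$. Hence
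$$\hat u(\bar y+sV(\bar y))-\hat u(\bar y-sV(\bar y))=O(s^3M_R/R^4+h^3)\prec h^{3/2}M_R/R. \qquad∎$$

*Proof of Proposition 4.1 under $(H_2)$.* We have $u(t+h,x)-u(t,x)=h\partial_tu(t+h,x)+O(h^2)$. The quantity to be bounded is therefore at most $Ch+\sum_{n<N}\mathbb E|e((n+1)h,X_n^h)|$. Apply Lemma 4.5, and bound the terms containing the indicator by Lemma 4.2 with $\lambda=h^{-\delta}\sqrt h/R$. Summing over scales gives $Ch^{1-5\eta}(1+A)$. Proposition 4.3 concludes. ∎

### 4.3. Observables.

*Proof of Theorem 1.4.* Normalize $f$ in $C^q$, increasing $q$ when necessary. We first work with $\sigma^\nu$, $\nu>0$, for which the Poisson and Kolmogorov equations below have smooth solutions by elliptic theory. As $\nu\to0$, the diffusions converge in $L^p$ on bounded time intervals, by the proof of Lemma 2.1(1). For fixed $h$ and at most $h^{-2}$ steps, the schemes converge on the overwhelming event that all Brownian increments are smaller than $h^{1/4}$.

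(1) As in Mattingly, Stuart and Tretyakov (2010), we use the Poisson equation
$$\mathcal L^\nu u_\nu=\pi^\nu(f)-f,\qquad Vu_\nu=0\ \text{ on }\partial D,$$
solved by $u_\nu=\int_0^\infty(P_t^\nu f-\pi^\nu(f))\,dt$. By Proposition 1.2 and Lemma 3.1, the $u_\nu$ are uniformly bounded and Lipschitz. Along a sequence $\nu\to0$, we have $u_\nu\to u$ uniformly and $\pi^\nu(f)\to c$. In the limit $u=P_1u+\int_0^1(P_tf-c)\,dt$. Integration against $\pi$ gives $c=\pi(f)$.

Let $N=\lfloor1/h\rfloor$. Passing to the limit in Proposition 4.1, we find that the bounded variables
$$u(X^h_{(j+1)N})-u(X^h_{jN})+h\sum_{i=jN}^{(j+1)N-1}\big(f(X_i^h)-\pi(f)\big)$$
are martingale differences up to errors $O(h^{\gamma-\varepsilon/2})$. For $nh\ge1$, summing them gives
$$nh\,\|\hat\pi_n^h(f)-\pi(f)\|_{L^2}\le C\big(\sqrt{nh}+nh\cdot h^{\gamma-\varepsilon/2}\big).$$
For $nh<1$ the claim is trivial.

(2) Let $T=nh$ and $u(t,\cdot)=P^\nu_{T-t}f$ for $t\le T$. Since $f$ has compact support in $D$, this function is smooth and $\|\partial_t^iu\|_\infty\le\|(\mathcal L^\nu)^if\|_\infty$. Extend it to $t>T$ by a Taylor polynomial in time of high degree, multiplied by a cutoff. The boundary condition is preserved, $[u]_q$ is bounded uniformly in $T$ and $\nu$, and $F=0$ for $t\le T$.

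Apply Proposition 4.1 on successive time intervals and let $\nu\to0$. For $T\le T_h:=h\lceil\log(1/h)/(\omega h)\rceil$, the error is at most $C(1+T)h^{\gamma-\varepsilon/2}\le Ch^{\gamma-\varepsilon}$. At time $T_h$ both expectations are thus within $Ch^{\gamma-\varepsilon}$ of $\pi(f)$, for every starting point. By the Markov property this remains true at all later times. ∎

### 4.4. The invariant density.

*Proof of Corollary 1.5.* Apply Theorem 1.4(1), with $\varepsilon/2$, to $f=b_n^{-d}K((y-\cdot)/b_n)$. We have $\|f\|_{C^q}^2\le Cb_n^{-2(d+q)}=Ch^{-\varepsilon/2}$ if $\beta=\varepsilon/(4(d+q))$. Since $p_{inv}$ is smooth in $D$, Taylor's formula gives $|\pi(f)-p_{inv}(y)|\le Cb_n^\ell$. This is at most $Ch$ when $\ell\ge1/\beta$. ∎

## 5. Loss of order for longer brackets.

This section proves Theorem 1.6. Fix an odd $k\ge3$ and a small $\eta>0$.

### 5.1. The model.

Use cylindrical coordinates $(\varrho,\varphi,\theta)$ in $\mathbb R^3$, where $\theta$ is the height. Let $D$ be a smooth bounded convex domain which coincides with $\{\varrho<1\}$ for $|\theta|\le3$. Take normal reflection, and put $z=1-\varrho$ near $U=\{|\theta|\le2,\ 0\le z\le1/2\}$. Near $U$, set
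$$\sigma_1=\partial_\theta,\qquad\sigma_2=s\,\theta^{k-1}\partial_z,\qquad\sigma_3=\partial_\varphi,\qquad\sigma_0=\theta^{k-2}\partial_z,$$
where $s>0$ is chosen below. Cut these fields off away from $U$, and add fields which vanish near $U$ and make the system elliptic wherever the cutoff acts. Then $(H_k)$ holds, and the characteristic set is the circle $\{z=\theta=0\}$.

In $U$ and before reflection, the coordinates $(\theta,z)$ follow
$$\theta_t=\theta_0+W_t^1,\qquad\zeta_t=\zeta_0+\int_0^t\theta_\tau^{k-2}\,d\tau+s\int_0^t\theta_\tau^{k-1}\,dW_\tau^2 .$$
This system is invariant under $(t,\theta,\zeta)\mapsto(\lambda^2t,\lambda\theta,\lambda^k\zeta)$. For $s=0$, the exponent $1/2$ in the next lemma is the classical persistence exponent (Sinai (1992), Isozaki and Kotani (2000)).

**Lemma 5.1.** *For $s$ small enough, the following holds. For each compact $\mathcal K\subset\mathbb R\times(0,\infty)$ there is $c>0$ such that, if $r$ is small, $(\theta_0/r,\zeta_0/r^k)\in\mathcal K$ and $T\in[1,2]$, the event*
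$$\mathcal A=\big\{|\theta_t|\le1\text{ and }c(r^2+t)^{k/2}\le\zeta_t\le\tfrac18\text{ for all }t\le T,\ \ \zeta_T\ge\tfrac1{16}\big\}$$
*satisfies $\mathbb P(\mathcal A,\ \theta_T\in d\theta)\ge c\,r^{1/2+\eta}\,d\theta$ on $[-\frac12,\frac12]$.*

*Proof.* Take first $s=0$ and $(\theta_0,\zeta_0)=(0,1)$. At the inverse local time of $\theta$ at zero, $\zeta$ is a symmetric stable process of index $1/k$. It is monotone during each excursion of $\theta$.

By Blumenthal, Getoor and Ray (1961), when this stable process starts from $x\in(0,l)$, its exit position from $(0,l)$ has density
$$c_k\Big(\frac{x(l-x)}{y(y-l)}\Big)^{1/(2k)}\frac1{y-x}\qquad\text{at }y>l .$$
So for large $H$, with probability at least $c'H^{-1/2}$, the process reaches $\{0\}\times[H^k+1,2H^k-2]$ while $\zeta$ stays bounded away from zero. Here $c'$ does not depend on $H$.

Choose $H$ with $c'H^{-1/2}\ge4H^{-1/2-\eta}$, then $M$ large, then $s$ small. By continuity in $s$, the following event has probability at least $H^{-1/2-\eta}$ from every point of $\{0\}\times[1,2]$: the process reaches $\{0\}\times[H^k,2H^k]$ before time $M$, with $|\theta|\le M$ and $1/M\le\zeta\le M$ until then.

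By the support theorem and scaling, from the given initial point we reach $\{0\}\times[r^k,2r^k]$ within time $r^2$ with probability bounded below, while $|\theta|\le Cr$ and $\zeta$ remains comparable to $r^k$. Iterate the preceding event at the scales $r,Hr,H^2r,\dots$, up to a small fixed scale. This has probability at least $cr^{1/2+\eta}$. At scale $R$ we have $t\le CR^2$ and $\zeta_t\ge R^k/M$, as required. For the remaining time apply (P). ∎

### 5.2. The observable.

Let $v(\theta,z)$ be the probability, starting from $(\theta,z)$, that $\zeta$ stays positive until $\theta$ leaves $(-2,2)$. It is non-decreasing in $z$ and solves $\mathcal Lv=0$. For $0<|\theta|<2$ the operator is elliptic, so $v$ is smooth up to $z=0$ and vanishes there. Write $\|x\|=|\theta|+z^{1/k}$. Scaling and local regularity give
$$|\partial_\theta^i\partial_z^jv|\le C\|x\|^{-i-kj}\qquad\text{for }|\theta|\le3/2,\ z\le1/2 .$$

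Set $u_0(\theta,z)=\int_0^zv(\theta,z')\,dz'+\psi(\theta)$, where $\psi(0)=\psi'(0)=0$ and $\psi''=-s^2\theta^{2k-2}\partial_zv(\theta,0)$. Integrating $\mathcal Lv=0$ in $z$ gives $\mathcal Lu_0=0$ for $\theta\neq0$. Since $z^{-2/k}$ is integrable, $u_0$ is $C^2$ for $z>0$, so the equation also holds at $\theta=0$. Moreover $|u_0|\le C\|x\|^k$, and $\partial_zu_0(\theta,0)=0$ for $\theta\ne0$. By scaling again,
$$|\partial_\theta^i\partial_z^ju_0|\le C\|x\|^{k-i-kj}. \tag{5.2}$$
Because $v$ is non-negative and non-decreasing, the function $\bar u(\theta,z)=u_0(\theta,|z|)$ is convex in $z$.

Let $u=\chi_1(\theta)\chi_2(z)u_0$. The cutoffs equal one for $|\theta|\le1$ and $z\le1/4$, and are supported in $|\theta|<3/2$ and $z<1/2$. Then $f=-\mathcal Lu$ is smooth on $\bar D$ and vanishes near the characteristic circle.

The function $u\cdot(1-\chi_1(\theta/\lambda)\chi_2(z/\lambda^k))$ is smooth and satisfies the boundary condition. By (5.2), its image under $\mathcal L$ is $-f+O(\lambda^{k-2})$. Letting $\lambda\to0$ gives $\pi(f)=0$. With $e(x)=\mathbb E_xu(X_1^h)-u(x)+hf(x)$, telescoping yields
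$$\mathbb E\hat\pi_n^h(f)-\pi(f)=\frac1{nh}\sum_{i=1}^n\mathbb E\,e(X_i^h)+O\Big(\frac1{nh}\Big). \tag{5.3}$$

### 5.3. The bias.

For a step starting in $U$, put $I=h\theta^{k-2}+s\theta^{k-1}\Delta W^2$. The new height is $\theta'=\theta+\Delta W^1$. The new radius, before symmetrization, is
$$\big((\varrho(1-h/2)-I)^2+\varrho^2(\Delta W^3)^2\big)^{1/2}.$$
Hence $z(Y_1)=z^\circ+\Xi+O_\prec(h^2)$, where
$$z^\circ=z+(1-h/2)I,\qquad\Xi=-\tfrac12(\varrho+I)\big((\Delta W^3)^2-h\big).$$
Given $(\Delta W^1,\Delta W^2)$, the variable $\Xi$ is centered. On $U'=\{|\theta|\le\frac12,\ z\le\frac18\}$ we thus have $e=e^++e^\circ+O_\prec(h^2)$, with
$$e^+=\mathbb E[\bar u(\theta',z^\circ+\Xi)-\bar u(\theta',z^\circ)],\qquad e^\circ=\mathbb E\,\bar u(\theta',z^\circ)-u(x),$$
the increments $\Delta W^1,\Delta W^2$ being restricted to an overwhelming event. By Jensen's inequality $e^+\ge0$.

*Step 1: all terms other than $e^+$ contribute $O_\prec(h^{5/6})$ to (5.3) as $n\to\infty$.*

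Away from the characteristic circle $u$ is smooth. So outside $U'$ we have $e\prec h^2+h\,\mathbb EL_1^h$. Since $L^h$ grows by $O_\prec(1)$ per unit time, this region contributes $O_\prec(h)$.

For $\sqrt h\le R\le1$ and $ih\ge1$,
$$\mathbb P\big(|\theta(X_i^h)|\le R,\ z(X_i^h)\le1/4\big)\prec R. \tag{5.4}$$
Indeed, for any $\delta>0$ and up to a negligible event, the scheme has then stayed in $U$ during the preceding time $h^\delta$, and in $U$ its height is a Gaussian random walk.

If $\|x\|\le R_0:=h^{1/2-\delta}$, then $e^\circ\prec R_0^k$. By (5.4) these points contribute $O_\prec(R_0^{k+1}/h)=O_\prec(h^{1-4\delta})$.

Now let $\|x\|$ be comparable to a dyadic $R\ge R_0$. After rescaling, $(\theta',z^\circ)$ is an Euler step of length $h/R^2$, up to the harmless factor $1-h/2$. Taylor's formula, (5.2) and the boundary condition give
$$e^\circ\prec h^2R^{k-4}+R^{-2k}\,\mathbb E[((z^\circ)^-)^3],\qquad(z^\circ)^-\prec R^{k-1}\sqrt h .$$
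By (5.4), the first term contributes $O_\prec(h)$, and the second $O_\prec(\sqrt h\,R^{k-2})$. This suffices when $R\le h^{1/3}$.

For $R\ge h^{1/3}$, Jensen's inequality gives $\mathbb E(z^\circ)^-\le\mathbb EL_1^h+O_\prec(h^2)$. The second term is then $O_\prec(hR^{-2}(\mathbb EL_1^h+h^2))$. Divide time into windows of duration $R^2$. By (5.4), the expected number of windows per unit time which meet $\{\|x\|\le R\}$ is $O_\prec(1/R)$. By (2.3), in each of them $L^h$ grows by $O_\prec(R^k+R\sqrt h)$. The contribution is therefore $O_\prec(hR^{k-3}+h^{3/2}R^{-2})=O_\prec(h^{5/6})$.

*Step 2: a lower bound for $e^+$.* Put
$$r=h^{\frac1{2k-2}-\eta},\qquad\Gamma=\{-2r\le\theta\le-r,\ 0\le z\le c_1r^k\}.$$
Lemma 5.1 gives $v(-r,r^k)\ge cr^{1/2+\eta}$. After rescaling, $\mathcal L$ is uniformly elliptic near $\Gamma$, and $v$ is a positive solution vanishing on $\{z=0\}$. By the Harnack inequality and Hopf's lemma, $\partial_zv(\theta,0)\ge cr^{-k}v(-r,r^k)$ there. By the Carleson and Schauder estimates, $|\partial_z^2v|\le Cr^{-2k}v(-r,r^k)$. Hence, for small $c_1$,
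$$\partial_z^2\bar u\ge c\,r^{1/2+\eta-k}\qquad\text{on }\{-3r\le\theta\le-r/2,\ |z|\le2c_1r^k\}.$$
A step from $\Gamma$ stays in this set with overwhelming probability, since $\sqrt h/r$ and $h/r^k$ are positive powers of $h$. The conditional variance of $\Xi$ is of order $h^2$. Thus
$$e^+\ge c\,h^2r^{1/2+\eta-k}\quad\text{on }\Gamma. \tag{5.5}$$

*Step 3: the frequency of visits to $\Gamma$.* Start from $U''=\{|\theta|\le\frac12,\ z\le\frac1{32}\}$ and take $T=Nh\in[1,2]$. Reverse the continuous path by setting
$$\hat\theta_t=-\theta_{T-t},\qquad\hat\zeta_t=c_1r^k+\zeta_{T-t}-\zeta_T .$$
Brownian motion is reversible for Lebesgue measure, and $k$ is odd. So when $\theta_0$ has Lebesgue distribution, $(\hat\theta,\hat\zeta)$ has the same dynamics as $(\theta,\zeta)$.

Consider the event that $\hat\theta_0\in[r,2r]$ and the reversed path satisfies $\mathcal A$. By Lemma 5.1, it has probability at least $cr^{3/2+\eta}$ for almost every $\theta_0\in[-\frac12,\frac12]$. The event is closed, so the bound holds for every such $\theta_0$.

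On this event $|\theta|\le1$, and $\zeta$ oscillates by at most $1/8$. Up to a negligible event the scheme therefore stays in $U$. Also $\zeta_T\le-\frac1{32}+o(1)$, so the scheme is reflected at least once. Let $j$ be its last reflected step and $t=T-jh$. The following two estimates hold simultaneously for all $j$:

- the increments of $\zeta^h$ and $\zeta$ over $[jh,T]$ differ by $O_\prec(\sqrt{ht})$;
- $|\zeta_j^h-\zeta_{j-1}^h|\prec\sqrt h\,(r+\sqrt t)$, because $|\theta_{(j-1)h}|\prec r+\sqrt t$.

Consequently
$$z(X_N^h)\le\zeta_T-\zeta_{T-t}+O_\prec\big(\sqrt{h(r^2+t)}\big)\le c_1r^k-c(r^2+t)^{k/2}+O_\prec\big(\sqrt{h(r^2+t)}\big).$$
Since $r^{k-1}=h^{1/2-(k-1)\eta}$, the right side is at most $c_1r^k$. Hence $\mathbb P_x(X_N^h\in\Gamma)\ge cr^{3/2+\eta}$ for $x\in U''$.

By Theorem 1.4(1) and the positivity of $p_{inv}$, the long run expected proportion of steps in $U''$ is bounded below for small $h$. The proportion in $\Gamma$ is therefore at least $cr^{3/2+\eta}$.

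Combining this with (5.3), (5.5) and Step 1, we obtain
$$\liminf_n\mathbb E\hat\pi_n^h(f)-\pi(f)\ge c\,h\,r^{2-k+2\eta}-O_\prec(h^{5/6})\ge c\,h^{\frac k{2k-2}+k\eta}-O_\prec(h^{5/6}).$$
Since $k/(2k-2)\le3/4$, it remains to choose $k\eta<\min(\varepsilon,1/12)$. ∎

## 6. Concluding remarks.

Up to an arbitrarily small loss, the symmetrized Euler scheme keeps order one in every smooth bounded domain when brackets of length two suffice. This can fail from length three on.

Several questions are not settled here. For odd $k\ge3$ we only locate the worst order in $[\frac12,\frac k{2k-2}]$; the heuristic of the introduction suggests the right endpoint. We have not removed the factor $h^{-\varepsilon}$. The density is estimated at interior points only. Finally, $(H_k)$ does not allow brackets with the drift.
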